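\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ind}{ind}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Causal rank-constrained matrix approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of $A$ by $BXC$ when $X$ must be block lower triangular as well as of low rank. This is the problem of linear filtering or control in real time with few transmitted numbers. We prove that the least rank of a block lower triangular matrix within spectral distance $\gamma$ of $A$ lies between $\nu$ and $\nu\lceil\log_2(\nu+1)\rceil$, where $\nu$ is found by counting singular values of submatrices of $A$. This rank-constrained form of Arveson's distance formula holds in every nest algebra, and its upper bound is sharp within a factor of two for infinitely many $\nu$. For arbitrary $B$ and $C$, polynomially many singular value decompositions give a triangular $X$ of rank at most $k\lceil\log_2(k+1)\rceil$ that meets any given error level attainable with rank $k$. This holds in the Frobenius norm, and in the spectral norm at levels above the unconstrained minimum. For an absolute constant $c>0$, it is NP-hard to come within an exponential factor of the optimal error using rank $(1+c)k$.
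\\[\baselineskip]
2020 Mathematics Subject Classification: 15A18, 47L35, 65F55, 93E11.
\end{abstract}

\section{Introduction}

For $A\in\C^{m\times n}$, let $\sigma_1(A)\ge\sigma_2(A)\ge\ldots$ be its singular values, $\|A\|_2$ and $\|A\|_F$ its spectral and Frobenius norms, and $A^\dagger$ its Moore--Penrose inverse. Write $A_k$ for the sum of the first $k$ terms of a singular value decomposition (SVD) of $A$, and $n_\gamma(A)$ for the number of singular values larger than $\gamma$. The matrix $A_k$ is a nearest matrix of rank at most $k$ in both norms \cite{EY,Mir}. Thus $n_\gamma(A)$ is the least rank of a matrix within spectral distance $\gamma$ of $A$.

Friedland and Torokhti \cite{FT} gave a closed form solution of
\begin{equation}\label{ft}
\min_{X\in\C^{p\times q},\ \rank X\le k}\|A-BXC\|
\end{equation}
in the Frobenius norm; see also \cite{Son}. The spectral norm was treated by Sou and Rantzer \cite{SR}, and other constraints on $X$ in \cite{LL,WLL}. The application in \cite{FT} is the estimation of one random vector from $k$ linear combinations of another. If the vectors are signals in time, the resulting filter generally needs the whole observation before it can produce its first output.

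We consider (\ref{ft}) for filters that can run in real time. Divide the rows and the columns of $X$ into consecutive blocks indexed by the times $1,\ldots,N$. Blocks may be empty, so delays are included. On either side, let $P_t$ be the coordinate projection on the first $t$ blocks, with $P_0=0$ and $P_N=I$. We call $X$ \emph{causal} if it is block lower triangular, that is, if $P_tX(I-P_t)=0$ for all $t$. A causal matrix of rank $k$ can be written as
\begin{equation}\label{msg}
X=\sum_{l=1}^k u_lv_l^*,\qquad v_l\in\ran P_{t_l},\quad u_l\in\ran(I-P_{t_l-1}),
\end{equation}
with $t_1\le\ldots\le t_k$ and orthonormal $v_l$. Indeed, take an orthonormal basis adapted to the increasing spaces $\ran X^*P_t$, and put $u_l=Xv_l$. Conversely, every sum (\ref{msg}) is causal. So $Xy$ is produced by sending one number $v_l^*y$ at each time $t_l$, and the rank counts the transmissions \cite{Erd,ANLO}.

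Causal compression was studied by Torokhti and Miklavcic \cite{TM}. Aspeel et al.\ \cite{ANLO,ABO} expressed the design of controllers with few transmissions as rank minimization over causal matrices, and approached it by convex relaxation. We know of no earlier polynomial-time method for these problems with a nontrivial guarantee relative to the optimal rank.

Without the rank constraint, the spectral problem is solved by Arveson's distance formula \cite{Arv}. We use the following form of it. If $\Pi_0\le\ldots\le\Pi_N$ are orthogonal projections, then
\begin{equation}\label{arv}
\min\{\|A-X\|_2:\ P_tX(I-\Pi_t)=0\ \text{for all }t\}=\max_t\|P_tA(I-\Pi_t)\|_2 .
\end{equation}
A minimizer is computed block by block with the norm-preserving completions of \cite{Par,DKW}.

Theorem \ref{main} joins (\ref{arv}) to the Eckart--Young theorem. It loses nothing in the error, and a logarithmic factor in the rank. The factor does not depend on the dimensions, the horizon $N$ or any condition number, and Theorem \ref{sharp} shows that the formula needs it. Theorems \ref{weighted} and \ref{order} give algorithms for the causal version of (\ref{ft}). Theorem \ref{hard} shows that some increase of the rank is unavoidable for efficient algorithms, unless $\mathrm{P}=\mathrm{NP}$. We do not determine whether an algorithm can achieve a constant factor in general.

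The recursive division of a triangle into rectangles, used below, is familiar from hierarchical matrices \cite{Hac}. We adapt the division to the data so that its depth depends on $k$ only. In the spectral norm we replace blockwise truncation, whose errors add up over the levels, by a count of negative eigenvalues.

For our algorithms, \emph{polynomial time} means polynomially many exact arithmetic operations, comparisons and SVDs. Theorem \ref{hard} refers to the Turing model. All results hold over $\R$ with the same proofs.

\section{Main Results}

For $A\in\C^{p\times q}$,\ $\gamma>0$ and $0\le a\le b\le N$, put
\begin{equation}\label{nu}
\nu(a,b):=n_\gamma\bigl(P_bA(I-P_a)\bigr),\qquad
\nu_\gamma(A):=\sup\sum_{j=1}^s\nu(t_{j-1},t_j).
\end{equation}
The supremum is over all $s$ and all $0\le t_0\le\ldots\le t_s\le N$. Repetitions are allowed, so $\nu_\gamma(A)$ is finite exactly when every $\nu(t,t)$ vanishes. It is then the length of a longest path in an acyclic graph on $N+1$ vertices. Define
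$$
r_\gamma(A):=\min\{\rank X:\ X\text{ causal},\ \|A-X\|_2\le\gamma\},\qquad
\ell(k):=k\lceil\log_2(k+1)\rceil,
$$
with $\min\emptyset=\ell(\infty)=\infty$.

\begin{theo}\label{main}
For every matrix $A$, every division into blocks and every $\gamma>0$,
\begin{equation}\label{formula}
\nu_\gamma(A)\le r_\gamma(A)\le\ell(\nu_\gamma(A)).
\end{equation}
If $\nu_\gamma(A)$ is finite, a causal $X$ with $\|A-X\|_2\le\gamma$ and $\rank X\le\ell(\nu_\gamma(A))$ can be computed in polynomial time.
\end{theo}

Let $\ind(Q|W)$ be the number of negative eigenvalues of a Hermitian form $Q$ restricted to a subspace $W$.

\begin{lemma}\label{inertia}
Let $F\subseteq W$ be finite dimensional, and put $e=\ind(Q|W)-\ind(Q|F)$. Then $W$ has a subspace $W'\supseteq F$ of codimension $e$ with $\ind(Q|W')=\ind(Q|F)$.
\end{lemma}

\textbf{Proof of Lemma \ref{inertia}.}
Write $F=F'\oplus F''$, where $F''$ is the radical of $Q|F$. Let $G$ be the $Q$-orthogonal complement of $F'$ in $W$. Since $Q|F'$ is nondegenerate, $W=F'\oplus G$ and $\ind(Q|G)=e$. Also $F''\subseteq G$.

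Let $G'$ consist of the vectors of $G$ that are $Q$-orthogonal to $F''$, and let $\rho$ be its codimension in $G$. The form vanishes on $F''$. Hence $F''$ lies in the radical of $Q|G'$, and splitting $\rho$ hyperbolic planes off $G$ gives $\ind(Q|G')=e-\rho$. Let $G''$ be the sum of the eigenspaces of $Q|G'$ with nonnegative eigenvalues. It contains $F''$ and has codimension $e$ in $G$. Take $W'=F'\oplus G''$.
\qed

\textbf{Proof of Theorem \ref{main}.}
Write $X[a,b]:=(P_b-P_a)X(P_b-P_a)$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. So for causal $X$,
\begin{equation}\label{super}
\sum_j\rank X[t_{j-1},t_j]\le\rank X .
\end{equation}
Moreover $P_bX(I-P_a)=X[a,b]$. Thus $\|A-X\|_2\le\gamma$ implies $\nu(a,b)\le\rank X[a,b]$, which proves the lower bound.

For the upper bound, let $k=\nu_\gamma(A)<\infty$. Put $c_0=0$, and let $c_{j+1}$ be the least $b>c_j$ with $\nu(c_j,b)>0$, as long as there is one. This gives $c_1<\ldots<c_s$ with $s\le k$. Put $c_{s+1}=N+1$. The integer intervals $[c_j,c_{j+1}-1]$ partition $\{0,\ldots,N\}$, and $\nu(c_j,c_{j+1}-1)=0$ for each $j$.

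Make these intervals, in order, the leaves of a binary tree of height $h=\lceil\log_2(s+1)\rceil$ in which every inner node has two children. Identify a node $v$ with the union $[a_v,b_v]$ of its leaves, and write $\nu(v)=\nu(a_v,b_v)$. Nodes of equal depth are disjoint, so
\begin{equation}\label{levels}
\sum_{v\text{ inner}}\nu(v)\le kh\le\ell(k).
\end{equation}

Let $F_t=\ran(I-P_t)\subseteq\C^q$ and
$$
Q_t(x)=\gamma^2\|x\|^2-\|P_tAx\|^2 .
$$
The forms $Q_t$ decrease with $t$, and $\ind(Q_b|F_a)=\nu(a,b)$. We attach to each node a subspace $W_v$ such that
\begin{equation}\label{inv}
F_{a_v}\subseteq W_v,\qquad \ind(Q_{b_v}|W_v)=\nu(v).
\end{equation}
At the root take $W_v=\C^q$. If $w$ is a child of $v$, then $F_{a_w}\subseteq W_v$ and $Q_{b_w}\ge Q_{b_v}$. In particular $\ind(Q_{b_w}|W_v)\le\nu(v)$. Lemma \ref{inertia} now gives $W_w\subseteq W_v$ satisfying (\ref{inv}). Its Euclidean orthogonal complement $D_w=W_v\ominus W_w$ satisfies
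$$
D_w\subseteq\ran P_{a_w},\qquad \dim D_w\le\nu(v)-\nu(w).
$$

Since $\nu$ vanishes on the leaves, the sum of $\nu(v)-\nu(w)$ over all edges of the tree is
$$
\nu(\text{root})+\sum_{v\text{ inner}}\nu(v).
$$
The edges of the leftmost branch contribute exactly $\nu(\text{root})$ to this sum. On that branch $a_w=0$, and so $D_w=\{0\}$. By (\ref{levels}), therefore, $\sum_w\dim D_w\le\ell(k)$.

Let $\Pi_t$ be the orthogonal projection on the sum of all $D_w$ with $a_w\le t$. These projections increase, $\Pi_t\le P_t$, and $\rank\Pi_N\le\ell(k)$. Let $v$ be the leaf containing $t$. Every node $w$ on the path from the root to $v$ has $a_w\le t$, whence $\ker\Pi_t\subseteq W_v$. On $W_v$ we have $Q_t\ge Q_{b_v}\ge0$. Thus
$$
\|P_tA(I-\Pi_t)\|_2\le\gamma,\qquad t=0,\ldots,N.
$$
By (\ref{arv}) there is an $X$ with $\|A-X\|_2\le\gamma$ and $P_tX=P_tX\Pi_t$ for all $t$. It is causal because $\Pi_t\le P_t$, and its rank is at most $\ell(k)$ because $X=X\Pi_N$. The construction takes $O(N^2)$ SVDs, $2s$ applications of Lemma \ref{inertia} and one application of (\ref{arv}).
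\qed

The bound is free of dimensions, so it passes to continuous time. Let $\mathcal N$ be a chain of orthogonal projections on a Hilbert space, containing $0$ and $I$. The bounded operators $X$ with $PX(I-P)=0$ for all $P\in\mathcal N$ form a \emph{nest algebra}, and we call them causal. Let $n_\gamma(T)$ be the supremum of the dimensions of the subspaces on which $\|Tx\|>\gamma\|x\|$ for $x\ne0$. Define $\nu_\gamma$ by (\ref{nu}), using finite nondecreasing sequences in $\mathcal N$.

\begin{corol}\label{nest}
The inequalities (\ref{formula}) hold for every bounded operator $A$ and every such chain $\mathcal N$.
\end{corol}

\textbf{Proof of Corollary \ref{nest}.}
The lower bound is proved as before. Let $k=\nu_\gamma(A)<\infty$. Take a finite subchain containing $0$ and $I$, and a finite set of vectors. Let $\Pi$ be the orthogonal projection on the span of the images of these vectors under the subchain. It commutes with the subchain, and compression does not increase $n_\gamma$. Theorem \ref{main} gives an $X=\Pi X\Pi$, causal for the subchain, with $\rank X\le\ell(k)$ and $\|\Pi A\Pi-X\|_2\le\gamma$.

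As the two finite sets grow, $\Pi\to I$ strongly, and the operators $X$ form a bounded net. Any cluster point in the weak operator topology is causal and within distance $\gamma$ of $A$. Its rank is at most $\ell(k)$, since the vanishing of minors passes to weak limits.
\qed

\begin{theo}\label{sharp}
Let $k=2^L-1$ with $L\ge1$, and let $\Gamma\ge2$. There is a causal matrix $A$ with
$$
\nu_2(A)=k,\qquad r_2(A)=r_\Gamma(A)=\tfrac12(k+1)\log_2(k+1).
$$
\end{theo}

\textbf{Proof of Theorem \ref{sharp}.}
Traverse depth first the complete binary tree with $k$ nodes and levels $0,\ldots,L-1$. Each entry to a node and each exit from a node is one time. A node $u$ of level $j$ has a block of $2^{L-1-j}$ columns at its entry, and a block of $2^{L-1-j}$ rows at its exit. Let $u^-$ be the preceding node of the same level. With $M=(1+\Gamma)^k$, define $y=Ax$ by
\begin{equation}\label{rec}
y_u=M(y_{u^-}+x_u),
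\end{equation}
where $y_{u^-}=0$ if $u$ is the first node of its level. Then $A$ is causal and has $L2^{L-1}$ columns.

Suppose that exactly $s\ge1$ nodes of level $j$ are both entered and left during $(a,b]$. Apart from zero rows and columns, level $j$ contributes to $A[a,b]$ a direct sum of $2^{L-1-j}$ copies of the lower triangular part of $[M^{i-l+1}]_{i,l=1}^s$. This part differs from a rank one matrix by a matrix of norm at most $1+M^{-1}+\ldots\le2$. Since $M>2$, it has exactly one singular value above $2$. A level with $s=0$ contributes nothing.

Let $j$ be the smallest contributing level. Then $\nu(a,b)\le2^{L-j}-1$, while at least $2^{L-1-j}$ leaves are entered during $(a,b]$. The tree has $2^{L-1}$ leaves. Summing over disjoint intervals gives $\nu_2(A)\le2^L-1$, and the full interval gives equality.

It remains to show that every causal $X$ with $\|A-X\|_2\le\Gamma$ is injective. Since $A-X$ is causal,
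\begin{equation}\label{ker}
\|P_tAx\|\le\Gamma\|P_tx\|\qquad\text{for all }x\in\ker X\text{ and all }t .
\end{equation}
Suppose $0\ne x\in\ker X$. Let $v$ be the first node entered with $x_v\ne0$, and let $g>0$ be the value of $g_t:=\|P_tx\|$ at the exit from $v$. Let $u$ be $v$ or a descendant of $v$, entered at time $t$. The node $u^-$ is left before time $t$, and $u$ is left no later than $v$. So (\ref{rec}) and (\ref{ker}) give
$$
\|x_u\|\le\Gamma g_{t-1}+\Gamma g/M,\qquad
g_t\le(1+\Gamma)g_{t-1}+\Gamma g/M .
$$
Just before the entry to $v$ we have $g_t=0$. At most $k$ such steps then give $g\le((1+\Gamma)^k-1)g/M<g$, a contradiction.
\qed

We turn to general $B\in\C^{m\times p}$ and $C\in\C^{q\times n}$. They need not be triangular or of full rank. Put
$$
\mathcal B_t=\ran B(I-P_{t-1}),\qquad \mathcal C_t=\ran C^*P_t .
$$
Let $U=[U_1\ \ldots\ U_N]$ and $V=[V_1\ \ldots\ V_N]$, where the columns of $U_t$ and $V_t$ are orthonormal bases of $\mathcal B_t\ominus\mathcal B_{t+1}$ and $\mathcal C_t\ominus\mathcal C_{t-1}$. Then
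\begin{equation}\label{qr}
B=UB_0,\qquad C=C_0V^*,
\end{equation}
where $B_0$ is causal with surjective diagonal blocks and $C_0$ is causal with injective diagonal blocks. By block substitution, $B_0$ has a causal right inverse and $C_0$ a causal left inverse. Therefore $X\mapsto B_0XC_0$ maps the causal matrices of rank at most $k$ \emph{onto} the causal matrices of rank at most $k$ with the new block sizes, and a preimage is easily computed. We write $\widetilde A=U^*AV$.

\begin{theo}\label{weighted}
Let $A\in\C^{m\times n}$, $B\in\C^{m\times p}$ and $C\in\C^{q\times n}$ be arbitrary.

{\rm(a)} Given $k$, one can compute in polynomial time a causal $X$ with $\rank X\le\ell(k)$ and
\begin{equation}\label{opt}
\|A-BXC\|_F\le\min\{\|A-BYC\|_F:\ Y\text{ causal},\ \rank Y\le k\}.
\end{equation}

{\rm(b)} Let $\gamma>\max\{\|(I-BB^\dagger)A\|_2,\ \|A(I-C^\dagger C)\|_2\}$. One can decide in polynomial time whether some causal $X$ satisfies $\|A-BXC\|_2\le\gamma$. If so, one can compute such an $X$ of rank at most $\ell(k)$, where $k$ is the least possible rank.
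\end{theo}

By \cite{Par}, the threshold in (b) is the minimum of $\|A-BXC\|_2$ over all matrices $X$.

\medskip
\textbf{Proof of Theorem \ref{weighted}.}
(a) By (\ref{qr}), $\|A-BXC\|_F^2$ differs by a constant from $\|\widetilde A-B_0XC_0\|_F^2$. The blocks of $\widetilde A$ above the diagonal add another constant. So we may assume that $B$ and $C$ are identities and $A$ is causal.

For $a<c\le b$, put $R(a,c,b)=(P_b-P_{c-1})A(P_c-P_a)$. Then
\begin{equation}\label{split}
A[a,b]=A[a,c-1]+R(a,c,b)+A[c,b],
\end{equation}
and the three terms occupy disjoint positions. Every matrix supported in the rectangle of the middle term is causal. Define $f(a,a,r)=0$ and
$$
f(a,b,r)=\max\bigl\{\|(R(a,c,b))_{r_0}\|_F^2+f(a,c-1,r_1)+f(c,b,r_2)\bigr\},
$$
where $a<c\le b$ and $r_0,r_1,r_2$ are nonnegative integers with sum at most $r$.

Consider the matrices obtained by dividing the triangle into rectangles through repeated use of (\ref{split}), and filling the rectangles with matrices whose ranks add up to at most $r$. Call this class $\mathcal H_r$. Its members are causal of rank at most $r$. By the Eckart--Young theorem, the recursion finds a member nearest to $A$, at squared distance $\|A\|_F^2-f(0,N,r)$. It takes $O(N^3)$ SVDs and $O(N^3(r+1)^3)$ further operations.

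It suffices to show that every causal $Y$ of rank at most $k$ belongs to $\mathcal H_{\ell(k)}$. Build the tree in the proof of Theorem \ref{main}, with $\rank Y[a,b]$ in place of $\nu(a,b)$. By (\ref{super}) it has at most $k+1$ leaves, and $Y[a,b]=0$ on each leaf. An inner node $[a,b]$ with children $[a,c-1]$ and $[c,b]$ defines a rectangle, on which $Y$ has rank at most $\rank Y[a,b]$. Again by (\ref{super}), these ranks add up to at most $k$ at each depth. Hence $Y\in\mathcal H_{\ell(k)}$.

(b) Complete $U$ and $V$ to unitary matrices. Then $A-BXC$ is unitarily equivalent to
$$
\begin{bmatrix}Z&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad Z=\widetilde A-B_0XC_0 .
$$
The second block row and the second block column have norms below $\gamma$. By \cite{DKW}, the matrix has norm at most $\gamma$ exactly when $\|D_1^{-1}(Z-Z_0)D_2^{-1}\|_2\le1$. Here $Z_0$ and the invertible matrices $D_1,D_2$ are given explicitly by $\gamma$ and the three fixed blocks.

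Apply (\ref{qr}) to $D_1^{-1}B_0$ and $C_0D_2^{-1}$. These have full row rank and full column rank respectively, so the new factors $U,V$ are unitary. The problem is now that of Theorem \ref{main} with tolerance $1$, and its least rank is unchanged. The claim follows since $\ell$ is increasing.
\qed

For long horizons $k$ typically grows with $N$, and a bound on the ratio of the ranks is wanted. In the Frobenius norm there is one in terms of the state dimension.

\begin{theo}\label{order}
Let $d\ge1$, and suppose that $\rank\,(I-P_{t-1})\widetilde AP_t\le d$ for all $t$.

{\rm(a)} A causal $X$ satisfying (\ref{opt}) with $\rank X\le k(2+\log_2d)$ can be computed in polynomial time.

{\rm(b)} Fix $d$ and $\varepsilon>0$. A causal $X$ satisfying (\ref{opt}) with $\rank X\le(1+\varepsilon)k$ can be computed in polynomial time from the solutions of polynomially many quadratically constrained quadratic problems, whose sizes depend only on $d$ and $\varepsilon$.
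\end{theo}

\textbf{Proof of Theorem \ref{order}.}
We use the reduction in the proof of Theorem \ref{weighted}(a). Let $Y$ be a nearest causal matrix of rank at most $k$.

(a) On every rectangle of the tree where $Y$ has rank above $d$, replace $Y$ by $A$. This does not increase the error. If $Y\ne0$, the height $h$ satisfies $2^{h-1}\le k$, so there are at most $2^{-j}k$ nodes of depth $h-1-j$. The ranks of the rectangles now add up to at most
$$
k\sum_{j\ge0}\min(1,2^{-j}d)\le k(2+\log_2d).
$$
Run the recursion with the integer part of this number as $r$.

(b) Put $\rho=\lceil d/\varepsilon\rceil$ and $c_0=0$. Let $c_{j+1}$ be the least $b$ with $\rank Y[c_j,b]\ge\rho$, as long as there is one. By (\ref{super}) this gives $c_1<\ldots<c_s$ with $s\le k/\rho$. With $c_{s+1}=N+1$, consider
$$
\sum_{j=1}^sR(c_{j-1},c_j,N)+\sum_{j=0}^sY[c_j,c_{j+1}-1].
$$
Each entry of this causal matrix equals the corresponding entry of $A$ or of $Y$, so it satisfies (\ref{opt}). Its rank is at most $sd+k\le(1+\varepsilon)k$, and every term of the second sum has rank below $\rho$. Dynamic programming over the cuts and these ranks finds the best matrix of this form within the same budget. It needs a nearest causal matrix of rank at most $r$ to each $H=A[a,b]$, for each $r<\rho$.

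For this subproblem, try all sets $T$ of fewer than $\rho$ times in (\ref{msg}). Put $K_t=(I-P_{t-1})HP_t$, and let $\Pi$ be the orthogonal projection on
$$
\mathcal E=\sum_{t,t'\in T}P_{t'}\ran K_t^* .
$$
Then $\dim\mathcal E\le\rho^2d$, and $\Pi$ commutes with $P_t$ for $t\in T$. If $X$ has the form (\ref{msg}) with times in $T$, then so has $X\Pi$, after orthonormalization and with no more terms. The two matrices have the same Frobenius inner product with $H$, because $K_t\Pi=K_t$, and $\|X\Pi\|_F\le\|X\|_F$. So we may take $v_l\in\mathcal E$.

For given orthonormal $v_l$, the best choice is $u_l=K_{t_l}v_l$. What remains is to maximize $\sum_l\|K_{t_l}v_l\|^2$ over orthonormal $v_l\in\mathcal E\cap\ran P_{t_l}$, for each choice of at most $r$ times $t_l\in T$. These problems have bounded size.
\qed

Without a bound on $d$, the rank $(1+\varepsilon)k$ is out of reach, even if a very large error is accepted.

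\begin{theo}\label{hard}
There is an absolute constant $c>0$ such that the following is NP-hard for every fixed integer $e\ge1$. Given a causal $p\times q$ integer matrix $A$ and an integer $k$, distinguish between the cases

{\rm(i)} some causal $X$ of rank at most $k$ has $\|A-X\|_2\le1$ and $\|A-X\|_F\le\sqrt q$;

{\rm(ii)} every causal $X$ of rank at most $(1+c)k$ has $\|A-X\|_2>2^{q^e}$.
\end{theo}

\textbf{Proof of Theorem \ref{hard}.}
Let $\tau(G)$ be the least size of a vertex cover of a graph $G$. There is a $\delta>0$ such that, given a cubic graph $G$ and an integer $\kappa$, it is NP-hard to distinguish $\tau(G)\le\kappa$ from $\tau(G)>(1+\delta)\kappa$ \cite{AK,CC}. Let $G$ have $n$ vertices and edges $\{i_t,j_t\}$, $t=1,\ldots,m$. We may assume $m\le3\kappa$, since otherwise $\tau(G)>\kappa$.

Put $q=n+m$, $\Gamma=2^{q^e}$ and $M=33n\Gamma$. Here we number the times $0,\ldots,m$. At time $0$ the input is $w\in\C^n$, and there is no output. At time $t\ge1$ the input is a scalar $z_t$, and $A$ has the two outputs
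\begin{equation}\label{gadget}
M\bigl(z_t-M^t(w_{i_t}-w_{j_t})\bigr),\qquad M^tw_{i_t}.
\end{equation}
The entries of $A$ have polynomially many digits.

Let $S$ be a largest independent set of $G$, so $|S|=n-\tau(G)$. Let $E$ be the causal matrix whose second output at time $t$ is $z_t$ if $i_t\in S$, and whose other outputs vanish. Then $\|E\|_2\le1$ and $\|E\|_F\le\sqrt q$. The matrix $X=A-E$ annihilates all inputs with $w$ supported in $S$ and $z_t=M^t(w_{i_t}-w_{j_t})$. Hence $\rank X\le q-|S|=m+\tau(G)$.

Conversely, let $X$ be causal with $\|A-X\|_2\le\Gamma$. For $x=(w,z)\in\ker X$, let $g_t$ be the norm of the input up to time $t$. Apply (\ref{ker}) to the first output in (\ref{gadget}). This gives $|z_t|\le M^t|w_{i_t}-w_{j_t}|+g_t/2$, and so
\begin{equation}\label{growth}
g_t\le2g_{t-1}+2M^t|w_{i_t}-w_{j_t}| .
\end{equation}
In particular, $x\mapsto w$ is injective on $\ker X$.

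Let $s=\dim\ker X$. Take an $n\times s$ matrix whose columns are a basis of the image of this map. Let $S$ now be the set of rows of an $s\times s$ minor of largest modulus. By Cramer's rule, the image has a basis that restricts to the standard basis on $S$ and has all entries of modulus at most $1$.

Suppose that $S$ contains the edge $\{i_t,j_t\}$. Adding two of the basis vectors gives an $x\in\ker X$ with $w_{i_t}=w_{j_t}=1$ and all $|w_i|\le2$. Induction in (\ref{growth}) gives $g_j\le16nM^j$ for all $j$. At time $t$ it gives $g_t\le2g_{t-1}\le32nM^{t-1}$. By (\ref{ker}), the second output then satisfies $M^t\le32n\Gamma M^{t-1}$, which is false. So $S$ is independent, and $\rank X=q-s\ge m+\tau(G)$.

Take $k=m+\kappa\le4\kappa$ and $c=\delta/4$. If $\tau(G)\le\kappa$, then (i) holds. If $\tau(G)>(1+\delta)\kappa$, then $m+\tau(G)>(1+c)k$, and (ii) holds.
\qed

\section{Examples}

First let $N=1$, so that every matrix is causal. The trees above have at most one inner node, and the constructions lose nothing in the rank. They reduce to the solutions of (\ref{ft}) in \cite{FT} and \cite{SR}. In general a tree has at most $N+1$ leaves, so $\ell(k)$ may be replaced by $k\lceil\log_2(\min(k,N)+1)\rceil$.

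Second, $\ell(1)=1$, so Theorem \ref{main} is exact for rank one. The spectral distance from any $A$ to the causal matrices of rank at most one is
$$
\max\Bigl\{\sigma_2(A),\ \max_t\min\bigl(\|P_tA\|_2,\ \|A(I-P_t)\|_2\bigr)\Bigr\}.
$$

Next, let $\mathbf x$ and $\mathbf y$ be square integrable real random signals on the times $1,\ldots,N$, with correlation matrices $E_{xy}$ and $E_{yy}$. As in \cite{FT}, the mean square error of the estimate $X\mathbf y$ of $\mathbf x$ differs by a constant from $\|A-XC\|_F^2$, where $C=E_{yy}^{1/2}$ and $A=E_{xy}C^\dagger$. Theorem \ref{weighted}(a) and (\ref{msg}) give a real-time encoder and decoder that send at most $\ell(k)$ numbers. They are at least as accurate as every causal linear pair that sends $k$ numbers at times fixed in advance.

Suppose moreover that the signals come from a state space model
$$
\xi_{t+1}=\Phi_t\xi_t+\omega_t,\qquad \mathbf x_t=G_t\xi_t,\qquad \mathbf y_t=H_t\xi_t+\eta_t,
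$$
where $\xi_t\in\R^d$, and $\xi_1$ and all the noises $\omega_t,\eta_t$ are centered and mutually uncorrelated. Then $\widetilde A$ is the correlation matrix of $\mathbf x$ with the normalized innovations of $\mathbf y$. Its block $(I-P_{t-1})\widetilde AP_t$ factors through $\xi_t$, and so has rank at most $d$. By Theorem \ref{order}(a), $k(2+\log_2d)$ transmissions suffice, whatever the horizon.

Finally, consider a linear plant on a finite horizon,
$$
z=T_{11}w+T_{12}u,\qquad y=T_{21}w+T_{22}u,
$$
with $T_{22}$ strictly block lower triangular, and a causal linear controller $u=Ky$. The Youla substitution $X=K(I-T_{22}K)^{-1}$ is a rank-preserving bijection of the causal matrices. It gives $z=(T_{11}+T_{12}XT_{21})w$. The least number of scalars that must pass from sensor to actuator is $\rank K$, the quantity minimized in \cite{ANLO,ABO}.

Apply Theorem \ref{weighted} with $A=T_{11}$, $B=-T_{12}$ and $C=T_{21}$. For white noise $w$, part (a) gives a controller with at most $\ell(k)$ transmissions whose expected quadratic cost is no larger than that of any such controller with $k$ transmissions. Part (b) does the same for a prescribed $\ell^2$ gain $\gamma$ above the unconstrained minimum. By Theorem \ref{hard}, the factor $\ell(k)/k$ cannot be lowered to $1+c$ in either case, unless $\mathrm{P}=\mathrm{NP}$.

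\end{document}
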